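# Convergence of Mixed-Loss Sharpness-Aware Minimization for Nonsmooth Batch Losses via Convex Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Sharpness-aware minimization (SAM) and its mixed-loss variant BSAM+ evaluate a batch gradient at a point chosen with the same batch. This dependence is usually handled by assuming that every batch loss is smooth. In this paper, we keep a $\beta$-smooth full loss and gradient variance at most $M$, but only require each batch loss to be controlled by a convex function whose *average* is smooth. This covers weakly convex batch losses and a ReLU ranking model with noisy pre-activations. With learning rate $\gamma_0/\sqrt T$ and radii $\rho_0/t$, we bound the expected average squared gradient norm by $(C_*+o(1))/\sqrt T$, after discarding an event of probability at most $T^{-1/2}$. No event is discarded if batch gradients are bounded. The constant $C_*$ is dimension-free and equals the exact worst-case constant for $\beta$-smooth batch losses. Furthermore, for convex or $\beta$-weakly convex batch losses in dimension $d\ge2$, learning rates $4/(\beta T)\le\gamma\le1/\beta$, and a sufficiently small constant radius $\rho$, the worst case of the full expectation is, up to universal constants,

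$$\frac{\Delta}{\gamma T}+\beta\gamma M\Big(1+\kappa^2\frac{d}{\ln d}\Big)+\kappa^2\beta^2d\rho^2 .$$

Here $\Delta$ bounds the initial loss gap and $\kappa$ is the mixing weight. A small $\kappa$ removes the factor $d/\ln d$, whereas no positive radius does.

***Index Terms*—** Sharpness-aware minimization, mixed loss, nonsmooth optimization, lower bounds.

## I. Introduction

*Sharpness-Aware Minimization* (SAM) [1] perturbs the model parameters adversarially before computing a descent direction. For sparse recommendation data, Xu et al. [2] proposed a batch-focused perturbation, BSAM, and a *mixed loss* variant, BSAM+. The latter combines the perturbed gradient of one batch, with weight $\kappa$, and the ordinary gradient of another. Their main theorem [2, Theorem 4] states an $\mathcal O(\log T/\sqrt T)$ rate for a smooth full loss with bounded gradient variance.

The difficulty in such a theorem is that the perturbed point depends on the batch whose gradient is evaluated there. Unbiasedness and bounded variance at fixed points do not control this gradient. Analyses that address the dependence assume that every batch gradient is Lipschitz [5], [6], [7]. This excludes ReLU activations and hinge losses, even when noise makes the full loss smooth. On sparse data, the batch Lipschitz constants can also be far larger than that of the full gradient.

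In this paper, we analyze the unchanged algorithm without batch smoothness. Throughout, the full loss is smooth and the gradient variance is bounded. We make three contributions.

1) We introduce a *convex control* assumption for batch losses, with a curvature parameter $\ell$ and a trace parameter $\tau$. Under it, every batch-dependent perturbation of radius $\rho$ has squared bias $\mathcal O(\ell\tau\rho^2)$. For small radii and $\tau/\ell\in\{1,\dots,d\}$, the resulting error floor is optimal in order.

2) Under convex control and the schedules of [2], we prove the rate $(C_*+o(1))/\sqrt T$ outside an event of vanishing probability. It holds in full expectation when batch gradients are bounded or uniformly Lipschitz. We show that $C_*$ is exact for $\beta$-smooth batch losses.

3) For weakly convex batch losses and vanishing radii, we show that reusing the batch inflates the variance term by a worst-case factor $(1+o(1))\,d/(2\ln d)$ as $d\to\infty$. We also obtain the tight three-term rate of the abstract, in the parameter range given there.

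Our lower bound also shows that [2, Theorem 4] needs a hypothesis on the batch losses. With the usual one, that they are $\beta$-smooth, it follows from our Theorem 1 for $T\ge4$. All proofs are in the Appendix.

## II. Preliminary

### A. Loss Function

A *batch* $B$ comprises the sampled data and any injected noise. It determines a loss $\mathcal L_B:\mathbb R^d\to\mathbb R$ and a vector field $g_B$, the output of the gradient routine. For differentiable losses, $g_B=\nabla\mathcal L_B$. The full loss is $\mathcal L_S=\mathbb E\mathcal L_B$. All batch-indexed maps are jointly measurable, and batch-indexed scalar functions are integrable at each point.

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz in the Euclidean norm $\|\cdot\|$. We write $z_+=\max\{z,0\}$, and $Z$ denotes a standard Gaussian vector in $\mathbb R^d$.

### B. SAM+ and BSAM+

Let $B_1,B_1',B_2,B_2',\dots$ be i.i.d. batches. Fix a starting point $\Theta_1$, a learning rate $\gamma>0$, a weight $\kappa\in[0,1]$, and radii $\rho_t>0$. The mixed update is

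$$\Theta_{t+1}=\Theta_t-\gamma\big[\kappa\,g_{B_t}(\Theta_t+\epsilon_t)+(1-\kappa)\,g_{B_t'}(\Theta_t)\big].\tag{1}$$

A perturbation rule is *admissible* if $\epsilon_t$ is a function of $B_t$ and the batches of earlier iterations, and $\|\epsilon_t\|\le\rho_t$.

The two rules of [2] take $\epsilon_t=\rho_tw_t/\|w_t\|$, with $\epsilon_t=0$ if $w_t=0$. Write $g_t=g_{B_t}(\Theta_t)$. SAM+ uses $w_t=g_t$. BSAM+ uses

$$w_t=g_t-\|g_t-EMA_t\|_1\,EMA_t,\qquad EMA_t=(1-\lambda)g_t+\lambda EMA_{t-1},\tag{2}$$

where $EMA_0=0$ and $\lambda\in[0,1]$. Setting $\kappa=1$ gives SAM and BSAM. Our upper bounds hold for all admissible rules. Our lower bounds hold for each of SAM+ and BSAM+.

### C. Convergence Criterion

We study $G_T$ and use the following abbreviations:

$$G_T=\frac1T\sum_{t=1}^T\|\nabla\mathcal L_S(\Theta_t)\|^2,\qquad \bar\rho^2=\frac1T\sum_{t=1}^T\rho_t^2,\qquad h=\beta\gamma,\qquad v_\kappa=\kappa^2+(1-\kappa)^2.$$

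*Assumption 1. (Smooth full loss):* $\mathcal L_S$ is $\beta$-smooth and $\mathcal L_S(\Theta_1)-\inf\mathcal L_S\le\Delta$.

*Assumption 2. (Bounded variance):* For each fixed $x$, we have $\mathbb Eg_B(x)=\nabla\mathcal L_S(x)$ and $\mathbb E\|g_B(x)-\nabla\mathcal L_S(x)\|^2\le M$.

## III. Existing Convergence Guarantees

### A. Mixed Loss

Under Assumptions 1–2, with $\gamma=\gamma_0/\sqrt T\le1/\beta$ and $\rho_t=\rho_0/t$, the bound stated in [2, Theorem 4] is

$$\mathbb EG_T\le\frac{2\Delta}{\gamma_0\sqrt T}+\frac{(2Mv_\kappa+\kappa^2\rho_0^2\beta^2)\beta\gamma_0}{\sqrt T}+\frac{\kappa^2\rho_0^2\beta^2\log T}{\sqrt T}.\tag{3}$$

A similar bound with $\kappa=1$ is stated for Friendly SAM [3]. The factor $v_\kappa$ appears earlier in [4], where the perturbation is Gaussian and independent of the batch.

There are two limitations. *L1:* Assumption 2 cannot be applied at $\Theta_t+\epsilon_t$. Indeed, Theorem 3(b) contradicts (3) in large dimension. *L2:* An upper bound alone does not show what mixing gains over a smaller radius.

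### B. Smooth Batch Losses

Andriushchenko and Flammarion [5] treat unnormalized same-batch SAM with smooth sample losses. Si and Yun [6] establish error floors of order $\rho^2$ for a constant radius. Oikonomou and Loizou [7] obtain the SGD rate for suitably small radii, under a noise condition weaker than bounded variance.

These results have two further limitations. *L3:* They do not cover nonsmooth batch losses. *L4:* They charge the radius to the largest individual smoothness constant $\beta_{\max}$. If a batch touches one of $k$ equally likely embeddings, $\beta_{\max}$ can be $k\beta$.

## IV. BSAM+ Without Batch Smoothness

We first state our assumption, then bound the bias and variance of the perturbed gradient, and finally derive convergence.

### A. Convex Control

*Assumption 3. (Convex control):* There are convex functions $Q_B$ with subgradients $q_B$ such that, for all $x,y$,

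$$\big|\mathcal L_B(x+y)-\mathcal L_B(x)-\langle g_B(x),y\rangle\big|\le Q_B(x+y)-Q_B(x)-\langle q_B(x),y\rangle,\tag{4}$$

and $Q=\mathbb EQ_B$ is $\ell$-smooth, with $\ell>0$. We let $\tau>0$ be any number satisfying at least one of the following:

- (i) $\operatorname{tr}\nabla^2Q\le\tau$ almost everywhere;
- (ii) each $Q_B$ is $\ell_B$-smooth and $\mathbb E\ell_B\le\tau$.

The value $\tau=d\ell$ always satisfies (i). Inequality (4) is a batchwise form of the control functions of [8] and the two-sided relative smoothness of [9]. Only the average of the control functions has to be smooth. One special case will be treated separately.

*Assumption 4. ($\mu$-weak convexity):* For some $\mu\ge0$ and all $B,x,y$,

$$\mathcal L_B(x+y)\ge\mathcal L_B(x)+\langle g_B(x),y\rangle-\tfrac\mu2\|y\|^2.$$

*Example 1. (Smooth batches):* If $\mathcal L_B$ is $\beta_B$-smooth with $\mathbb E\beta_B<\infty$, take $Q_B=\frac{\beta_B}2\|x\|^2$. Then $\ell=\tau=\mathbb E\beta_B$.

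*Example 2. (Weakly convex batches):* Assumptions 1 and 4 imply Assumption 3 with $Q_B=\mathcal L_B+\mu\|x\|^2$ and $\ell=\beta+2\mu$. If the batch losses are also $\beta_B$-smooth, we may take $\tau=\mathbb E\beta_B+2\mu$.

*Example 3. (ReLU ranking):* Consider the Bayesian personalized ranking loss $\psi(n(x))$, where

$$\psi(z)=\ln(1+e^{-z}),\qquad n(x)=\sum_ic_i\big(\langle a_i,x\rangle+\zeta_i\big)_+ .$$

This includes the score difference of two items under a one-hidden-layer network with fixed output weights. Suppose that the random features satisfy $\|a_i\|\le1$. Suppose also that each noise variable $\zeta_i$ is integrable and has conditional density at most $P$ given $a_i$. Let $g_B$ be computed by backpropagation, with any fixed value in $[0,1]$ as the ReLU derivative at zero.

Put $C=\sum_i|c_i|$. The function $n$ is $C$-Lipschitz, $|\psi'|\le1$, and $|\psi''|\le1/4$. Hence the left side of (4) is at most $C^2\|y\|^2/8$ plus the $|c_i|$-weighted sum of the ReLU linearization errors. Thus (4) holds with

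$$Q_B(x)=\frac{C^2}8\|x\|^2+\sum_i|c_i|\big(\langle a_i,x\rangle+\zeta_i\big)_+ .$$

Each map $z\mapsto\mathbb E[(z+\zeta_i)_+\mid a_i]$ is $P$-smooth, so we may take $\ell=C^2/4+CP$. Averaging (4) shows that $\mathcal L_S$ is $\ell$-smooth with gradient $\mathbb Eg_B$. Since $\mathcal L_S\ge0$ and $\|g_B\|\le C$, Assumptions 1–3 hold. They persist when a batch averages several such samples. These batch losses are in general neither smooth nor weakly convex.

With finitely many batches, Assumption 3 forces each batch loss to be smooth, but its constant can be as large as $\ell/\Pr(B)$. In that case the gain is that our bounds need not involve these constants.

### B. Bias and Variance

*Lemma 1:* Under Assumption 3, fix $x$ and let $\epsilon_B$ be any function of the batch with $\|\epsilon_B\|\le\rho$. Then $e=g_B(x+\epsilon_B)-g_B(x)$ satisfies

$$\mathbb E\|e\|\le5\tau\rho,\qquad\|\mathbb Ee\|^2\le20\,\ell\tau\rho^2.$$

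A small perturbation can cross a kink, so the second moment of $e$ need not be small. We control it through an inequality for convex functions. Define

$$\Lambda_d=\frac{d+1}{a_d^2},\qquad\text{where $a_d>0$ is the unique solution of}\quad a^2=(d+1)\,\mathbb E(Z_1-1-a)_+^2 .\tag{5}$$

*Lemma 2:* Let $f:\mathbb R^d\to\mathbb R$ be convex, $\rho>0$, $\|y\|\le\rho$, and $v\in\partial f(y)$. Then

$$\|v\|^2\le\Lambda_d\,\mathbb E\|\nabla f(\rho Z)\|^2 .$$

Moreover, $\Lambda_d\ge1$ and $\Lambda_d=(1+o(1))\,d/(2\ln d)$ as $d\to\infty$.

The Gaussian point can be chosen independently of the batch, so Assumption 2 applies to it.

### C. Analysis

For $V\ge0$, define

$$A(V)=\frac{2\Delta}{\gamma T}+\beta\gamma\big[(1-\kappa)^2M+\kappa^2V\big].$$

*Theorem 1:* Let Assumptions 1–3 hold, let $\gamma\le1/\beta$, and use any admissible rule. With $b^2=20\ell\tau\bar\rho^2$, the bounds

$$\mathbb EG_T\le A(V)+\kappa^2b^2,\qquad\sqrt{\mathbb EG_T}\le\sqrt{\frac{A(V)}{2-\beta\gamma}}+\kappa b\tag{6}$$

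hold in each of the following cases.

(a) Assumption 4 holds, and $V=\Lambda_d\big(\sqrt M+(\beta+2\mu)\sqrt d\,\bar\rho\big)^2$.

(b) $\|g_B(x)-g_B(x')\|\le K$ for all $B$ whenever $\|x-x'\|\le\max_t\rho_t$, and $V=\big(\sqrt M+\sqrt{5K\tau\bar\rho}\big)^2$.

(c) Every $\mathcal L_B$ is $\beta_{\max}$-smooth, and $V=(\sqrt M+\beta_{\max}\bar\rho)^2$. In this case one may also take $b=\beta_{\max}\bar\rho$.

Case (b) includes bounded batch gradients, and hence Example 3. None of the three additional conditions is needed outside a small event.

*Theorem 2:* Let Assumptions 1–3 hold, let $\gamma\le1/\beta$, and use any admissible rule. For each $\delta\in(0,1)$ there is an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-\delta$ such that (6) holds with $\mathbb E[G_T\mathbf 1_{\mathcal E}]$ in place of $\mathbb EG_T$, where

$$b^2=20\ell\tau\bar\rho^2,\qquad V=\Big(\sqrt M+\frac{5\tau\sum_{t=1}^T\rho_t}{\sqrt{\delta T}}\Big)^2 .$$

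*Corollary 1:* Let Assumptions 1–3 hold, with $\gamma=\gamma_0/\sqrt T$ and $\rho_t=\rho_0/t$. Put

$$C_*=\frac\Delta{\gamma_0}+\frac{\beta\gamma_0Mv_\kappa}2 .$$

Let $T\to\infty$ with all other constants, including $d$, fixed. The following hold uniformly over problems and admissible rules.

1) There are events $\mathcal E_T$ of probability at least $1-T^{-1/2}$ with $\mathbb E[G_T\mathbf 1_{\mathcal E_T}]\le(C_*+o(1))/\sqrt T$.

2) In cases (b) and (c), $\mathbb EG_T\le(C_*+o(1))/\sqrt T$.

3) In case (a), the bound in 2) holds with $v_\kappa$ replaced by $(1-\kappa)^2+\kappa^2\Lambda_d$.

These results compare with Section III as follows.

- Theorem 1(c) with $\beta_{\max}=\beta$ implies (3) for $T\ge4$. It suffices to use $V\le2M+2\beta^2\bar\rho^2$ and $\bar\rho^2\le2\rho_0^2/T$. Corollary 1 also halves the coefficient of $\Delta$ and divides that of $M$ by four.
- Removing the logarithm for smooth batches is routine. The main point of Corollary 1 is that the same rate and constant extend to nonsmooth batches, which addresses *L3*.
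- For convex $\beta_B$-smooth batch losses, the radius term is $\mathcal O(\kappa^2\beta\min\{\mathbb E\beta_B,d\beta\}\bar\rho^2)$. In the embedding example of *L4*, its dependence on $k$ falls from the $k^2$ of the Lipschitz estimate to $k$.

## V. Lower Bounds

We use explicit problems to answer four questions.

**RQ1:** Is $C_*$ the best constant in expectation?

**RQ2:** Is the variance factor $\Lambda_d$ necessary?

**RQ3:** Is the radius coefficient $\ell\tau$ necessary?

**RQ4:** Can mixing achieve something that a smaller radius cannot?

### A. Individual Terms (RQ1 - RQ3)

*Theorem 3:* Fix $d\ge2$, $\beta,\Delta,M>0$, and $1/T<h\le1$. Run either SAM+ or BSAM+. All problems below satisfy Assumptions 1–2.

(a) For any radii, the supremum over problems with convex $\beta$-smooth batch losses satisfies

$$\sup\mathbb EG_T\ge\Big(1-\frac1{hT}\Big)\Big(\frac\Delta{\gamma T}+\frac{hMv_\kappa}2\Big).$$

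(b) For any positive radii, the supremum over problems with convex batch losses satisfies

$$\sup\mathbb EG_T\ge\Big(1-\frac1{hT}\Big)\frac{hM\kappa^2}2\cdot\frac d{2\ln d+1}.$$

(c) Let $\ell\ge\beta$ and $\tau=k\ell$ with $k\in\{1,\dots,d\}$. Let $\rho_t=\rho\le\beta\min\{1,\sqrt M\}/(216\ell\tau)$. There is a problem with bounded batch gradients that satisfies Assumption 3, with both (i) and (ii), and

$$\mathbb EG_T\ge\Big(1-\frac2{hT}\Big)\frac{\kappa^2\ell\tau\rho^2}{16}-\frac{hM}2 .$$

Its batch losses are convex when $\ell=\beta$.

All three constructions use finitely many batches and continuously differentiable losses.

*Observation 1: $C_*$ is exact for $\beta$-smooth batches.* Under the schedules of Corollary 1, part (a) matches the upper bound. Hence $\sqrt T\sup\mathbb EG_T\to C_*$ on this class.

*Observation 2: $\Lambda_d$ is asymptotically exact.* Use the same schedules, and fix $\kappa>0$ and $\mu\ge0$. Over Assumptions 1, 2, and 4, the lower and upper limits of $\sqrt T\sup\mathbb EG_T$ as $T\to\infty$ are both

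$$(1+o(1))\,\frac{\beta\gamma_0M\kappa^2\,d}{4\ln d}\qquad(d\to\infty).$$

In particular, the exceptional event in Corollary 1 cannot be removed in general. Also, the right side of (3) does not depend on $d$, so (3) cannot hold under Assumptions 1–2 alone.

### B. Overall Rate (RQ4)

*Corollary 2:* Let $d\ge2$, $\beta,\Delta,M>0$, $0\le\mu\le\beta$, and $4/T\le\beta\gamma\le1$. Use a constant radius $0<\rho\le\min\{1,\sqrt M\}/(216\beta d)$. For each of SAM+ and BSAM+, the supremum over Assumptions 1, 2, and 4 satisfies

$$\sup\mathbb EG_T\asymp\frac\Delta{\gamma T}+\beta\gamma M\Big(1+\kappa^2\frac d{\ln d}\Big)+\kappa^2\beta^2d\rho^2,\tag{7}$$

where $\asymp$ hides only universal constants.

*Observation 3: Mixing and shrinking the radius have different effects.* The last term of (7) depends on $\kappa$ and $\rho$ only through their product. The middle term does not depend on $\rho$. For large $T$, the best $\gamma$ in the stated range makes the first two terms of order

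$$\sqrt{\frac{\beta\Delta M\,(1+\kappa^2d/\ln d)}T}.$$

Thus $\kappa\le\sqrt{(\ln d)/d}$ gives the SGD order for these terms. With $\kappa=1$, they are larger by a factor of order $\sqrt{d/\ln d}$, however small the radius is. This is a statement about worst-case expectations. Theorem 2 shows that, for sufficiently small radii, the excess comes from rare runs.

## VI. Related Work

### A. Sharpness-Aware Minimization

Rates of order $\log T/\sqrt T$ with decaying radii appear in [3], [10]. Perturbed and ordinary gradients are mixed in [11], and two independent batches are used in [4]. The closest analyses of same-batch perturbations are [5], [6], [7]. The noise condition in [7] is more general than ours, while its regularity assumption on the batch losses is stronger.

For deterministic SAM, Khanh et al. [12] give an inexact-gradient analysis, and Adly and Le [13] study stationarity floors. Oikonomou and Loizou [14] treat a rescaled deterministic method for twice differentiable losses under generalized smoothness. Wen et al. [15] connect single-sample SAM with the Hessian trace through its implicit bias. We are not aware of earlier same-batch guarantees under Assumption 3, or of the rate (7).

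### B. Stochastic Optimization and Convex Analysis

Our descent argument follows the analysis of SGD [16] and biased SGD [17]. Davis and Drusvyatskiy [18] analyze weakly convex stochastic problems without adversarial perturbations, using a Moreau-envelope criterion. Huber functions are standard worst-case examples for gradient methods [19].

Bounding averages of a norm by a supporting linear functional is a familiar device in convex geometry [20]. Relations between the variance, Lipschitz constant, and Gaussian gradient norm of convex functions are studied in [21]. Lemma 2 combines the supporting-functional device with the Gaussian Poincaré inequality [22].

## VII. Conclusion

For a smooth full loss with bounded gradient variance, convex control can replace batch smoothness in the analysis of BSAM+. Under the schedules of [2], the exact smooth-batch constant remains an upper bound outside an event of vanishing probability. For weakly convex batch losses, the full expectation has a sharp variance factor of order $d/\ln d$, which mixing can remove. The characterization (7) is limited to small radii, and all results concern i.i.d. batches with SGD as the base optimizer.

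## Appendix

### A. Proof of Lemma 1

Write

$$D_L(y)=\mathcal L_B(x+y)-\mathcal L_B(x)-\langle g_B(x),y\rangle,$$

define $D_Q$ in the same way from $Q_B$ and $q_B$, and put $D^\pm=(D_Q\pm D_L)/2$. By (4), the functions $(Q_B\pm\mathcal L_B)/2$ are convex with subgradients $(q_B\pm g_B)/2$. Hence $D^\pm$ are convex and nonnegative, their sum is $D_Q$, and

$$e^\pm=\tfrac12\big[(q_B\pm g_B)(x+\epsilon_B)-(q_B\pm g_B)(x)\big]\in\partial D^\pm(\epsilon_B).$$

We have $e=e^+-e^-$. The subgradient inequality and nonnegativity give, for every $y$,

$$D^\pm(y)\ge\big(\langle e^\pm,y\rangle-\rho\|e^\pm\|\big)_+ .\tag{8}$$

The number $\langle q_B(x),y\rangle$ lies between $Q_B(x)-Q_B(x-y)$ and $Q_B(x+y)-Q_B(x)$. So $q_B(x)$ is integrable. Its mean is a subgradient of $Q$ and therefore equals $\nabla Q(x)$. Consequently, for fixed $y$,

$$\mathbb ED_Q(y)=Q(x+y)-Q(x)-\langle\nabla Q(x),y\rangle\le\tfrac\ell2\|y\|^2 .\tag{9}$$

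Let $m=\mathbb E(\|e^+\|+\|e^-\|)$. We show that $m\le5\tau\rho$, which gives the first claim.

Under (i), take $y=sZ$ in (8), with $s=5\rho/3$ and $Z$ independent of $B$. Since $\mathbb E(Z_1-3/5)_+=0.1686\ldots>1/6$, adding the two inequalities and using Tonelli's theorem gives

$$\frac{sm}6\le\mathbb EQ(x+sZ)-Q(x)\le\frac{s^2\tau}2 .$$

The last step integrates the identity $\frac{d}{dr}\mathbb EQ(x+rZ)=r\,\mathbb E\operatorname{tr}\nabla^2Q(x+rZ)$. This is Gaussian integration by parts, valid because $\nabla Q$ is Lipschitz. Thus $m\le3s\tau=5\tau\rho$.

Under (ii), $D^\pm(y)\le\ell_B\|y\|^2/2$ for all $y$. If $e^\pm\neq0$, taking $y=2\rho e^\pm/\|e^\pm\|$ in (8) gives $\|e^\pm\|\le2\ell_B\rho$. Thus $m\le4\tau\rho$.

Finally, apply (8) to $D^+(y)$ and $D^-(-y)$ for a fixed $y$. With $D^\pm\le D_Q$ and (9), this yields

$$\langle\mathbb Ee,y\rangle\le\mathbb ED_Q(y)+\mathbb ED_Q(-y)+\rho m\le\ell\|y\|^2+5\tau\rho^2 .$$

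Choosing $y=\mathbb Ee/(2\ell)$ proves the second claim. ∎

### B. Proof of Lemma 2

We use the Gaussian Poincaré inequality: if $f$ is locally Lipschitz and $\mathbb E\|\nabla f(Z)\|^2<\infty$, then $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$. This is [22, Theorem 3.20], extended from $C^1$ functions by truncation and mollification.

The case $v=0$ is trivial. By rescaling and adding a constant, assume that $\rho=1$, $\|v\|=1$, and $f(y)=0$. We may assume that $W=\mathbb E\|\nabla f(Z)\|^2$ is finite. Convexity gives, almost surely,

$$\langle v,Z\rangle-1\le f(Z)\le\langle\nabla f(Z),Z-y\rangle .$$

By the right inequality and Cauchy–Schwarz, $\mathbb Ef(Z)\le a:=\sqrt{(d+1)W}$. The left inequality then gives $f(Z)-\mathbb Ef(Z)\ge\langle v,Z\rangle-1-a$. Therefore

$$\frac{a^2}{d+1}=W\ge\operatorname{Var}f(Z)\ge\mathbb E(Z_1-1-a)_+^2 .$$

The first expression increases in $a$ and the last decreases. Hence $a\ge a_d$, that is, $W\ge1/\Lambda_d$.

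By (5), $1/\Lambda_d=\mathbb E(Z_1-1-a_d)_+^2\le1$, and $a_d\to\infty$ as $d\to\infty$. Since $\ln\mathbb E(Z_1-r)_+^2\sim-r^2/2$ as $r\to\infty$, taking logarithms in (5) gives $a_d^2\sim2\ln d$. ∎

### C. Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the batches of iterations before $t$. Put

$$e_t=g_{B_t}(\Theta_t+\epsilon_t)-g_{B_t}(\Theta_t),\qquad\bar e_t=\mathbb E_te_t,\qquad N_t=\nabla\mathcal L_S(\Theta_t).$$

Lemma 1 applies conditionally, so $\frac1T\sum_t\|\bar e_t\|^2\le b^2$. In case (c), this also holds with $b=\beta_{\max}\bar\rho$.

*Step 1: Variance.* We find deterministic bounds $V_t$ on the conditional variance of $g_{B_t}(\Theta_t+\epsilon_t)$.

In case (a), the function $y\mapsto\mathcal L_{B_t}(\Theta_t+y)-\langle N_t,y\rangle+\frac\mu2\|y\|^2$ is convex. It has the subgradient

$$v(y)=g_{B_t}(\Theta_t+y)-N_t+\mu y,$$

which equals its gradient almost everywhere. For fixed $y$, Assumptions 1–2 give $\mathbb E_t\|v(y)\|^2\le M+(\beta+\mu)^2\|y\|^2$. Apply Lemma 2 for each batch and then average:

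$$\mathbb E_t\|v(\epsilon_t)\|^2\le\Lambda_d\big(M+(\beta+\mu)^2d\rho_t^2\big).$$

The variance is at most the second moment about $N_t$, and $\|\mu\epsilon_t\|\le\mu\rho_t$. We may therefore take $\sqrt{V_t}=\sqrt{\Lambda_d}\,\big(\sqrt M+(\beta+2\mu)\sqrt d\rho_t\big)$.

In case (b), Lemma 1 gives $\mathbb E_t\|e_t\|^2\le K\,\mathbb E_t\|e_t\|\le5K\tau\rho_t$. We take $\sqrt{V_t}=\sqrt M+\sqrt{5K\tau\rho_t}$. This uses the hypothesis of (b) only through $\|e_t\|\le K$.

In case (c), we take $\sqrt{V_t}=\sqrt M+\beta_{\max}\rho_t$.

In all cases, Minkowski's inequality and $\frac1T\sum_t\rho_t\le\bar\rho$ give $\frac1T\sum_tV_t\le V$.

*Step 2: Descent.* By Step 1 and induction, the iterates have finite second moments. The two gradients in (1) are conditionally independent. Smoothness therefore gives

$$\mathbb E_t\mathcal L_S(\Theta_{t+1})\le\mathcal L_S(\Theta_t)-\gamma\langle N_t,N_t+\kappa\bar e_t\rangle+\frac{\gamma h}2\Big(\|N_t+\kappa\bar e_t\|^2+\kappa^2V_t+(1-\kappa)^2M\Big).$$

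Put $X=\sqrt{\mathbb EG_T}$ and $c=\kappa b$. Take expectations, sum over $t$, and apply Cauchy–Schwarz to the cross term. Since $h\le1$, we obtain

$$(2-h)X^2-2(1-h)Xc-hc^2\le A(V).$$

The left side equals $(X-c)\big((2-h)X+hc\big)$. If $X\le c$, both bounds in (6) are immediate. Otherwise, the second factor is at least $X+c$ and at least $(2-h)(X-c)$. These two estimates give the two bounds. ∎

### D. Proof of Theorem 2 and Corollary 1

Let $\Sigma=\sum_t\rho_t$, $K=5\tau\Sigma/\delta$, and $\mathcal E=\{\max_{t\le T}\|e_t\|\le K\}$. Lemma 1, Markov's inequality, and a union bound give $\Pr(\mathcal E^c)\le5\tau\Sigma/K=\delta$.

Define a second run $\tilde\Theta_t$ of (1), with the same starting point and batches. Let $\epsilon_t$ still denote the perturbation of the original run. The second run uses $\tilde\epsilon_t=\epsilon_t$ if

$$\|g_{B_t}(\tilde\Theta_t+\epsilon_t)-g_{B_t}(\tilde\Theta_t)\|\le K,$$

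and $\tilde\epsilon_t=0$ otherwise. This rule is admissible, and its gradient differences have norm at most $K$. The proof of Theorem 1(b) applies to it with

$$\Big(\frac1T\sum_tV_t\Big)^{1/2}\le\sqrt M+\sqrt{\frac{5K\tau\Sigma}T}=\sqrt M+\frac{5\tau\Sigma}{\sqrt{\delta T}} .$$

On $\mathcal E$ the two runs coincide, by induction on $t$. Hence $\mathbb E[G_T\mathbf 1_{\mathcal E}]\le\mathbb E\tilde G_T$, which proves Theorem 2.

For Corollary 1, we have $\bar\rho=\mathcal O(T^{-1/2})$ and $\Sigma=\mathcal O(\ln T)$, so $T^{1/4}b\to0$. In cases (b) and (c), and in Theorem 2 with $\delta=T^{-1/2}$, we have $V\to M$. In case (a), $V\to\Lambda_dM$. Multiplying the second bound in (6) by $T^{1/4}$ gives all three claims. ∎

### E. Proof of Theorem 3

In parts (a) and (b) we use the following estimate, with $0^0=1$:

$$\frac{h^2}T\sum_{t=1}^T\sum_{i=0}^{t-2}(1-h)^{2i}=\frac h{2-h}\Big(1-\frac1T\sum_{t=1}^T(1-h)^{2(t-1)}\Big)\ge\frac h2\Big(1-\frac1{hT}\Big).\tag{10}$$

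For $R>0$, let $\phi_R$ be the Huber function, defined by $\phi_R(0)=0$ and $\phi_R'(z)=\max\{-R,\min\{z,R\}\}$.

**Part (a).** Let $s>0$ satisfy $s^2=\Delta/(\gamma T+1/(2\beta))$. For $p\in(0,1)$, let $\xi$ equal $\pm\sqrt{M/p}$ with probability $p/2$ each, and zero otherwise. Define

$$\mathcal L_B(x)=\beta\phi_{s/\beta}(x_1)+\tfrac\beta2x_2^2+\xi x_2 .$$

Start with first coordinate $s/\beta+\gamma sT$ and all others zero. The batch losses are convex and $\beta$-smooth, the variance is $M$, and the initial gap is $\Delta$.

The first coordinate moves by at most $\gamma s$ per step. Its partial derivative therefore remains $s$, and it contributes $s^2\ge(1-\frac1{hT})\frac\Delta{\gamma T}$ to $G_T$.

The second coordinate equals $z_t+r_t$, where $z_1=r_1=0$ and

$$z_{t+1}=(1-h)z_t-\gamma\big(\kappa\xi_t+(1-\kappa)\xi_t'\big),\qquad r_{t+1}=(1-h)r_t-h\kappa(\epsilon_t)_2 .$$

We have $|r_t|\le\max_i\rho_i$ and $\mathbb E|z_t|\le\gamma T\sqrt{Mp}$, so $\mathbb E[z_tr_t]\to0$ as $p\to0$. Hence

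$$\liminf_{p\to0}\beta^2\,\mathbb E(z_t+r_t)^2\ge\beta^2\,\mathbb Ez_t^2=h^2Mv_\kappa\sum_{i=0}^{t-2}(1-h)^{2i}.$$

Adding the two coordinates and using (10) proves (a).

**Part (b).** We construct a rare batch whose gradient is largest inside a cone, and whose own perturbation enters that cone.

Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Put

$$\theta=\sqrt{\frac{2\ln d}d}<1,\qquad\Lambda=\frac d{2\ln d+1},\qquad r=\frac12\min_{t\le T}\rho_t,$$

$$\varphi_u^0(x)=\big(\max\{\langle u,x\rangle,\theta\|x\|\}-r\big)_+ .$$

This function is convex and 1-Lipschitz. It vanishes near zero and equals $\langle u,x\rangle-r$ near each point $\rho_tu$. It is locally $\theta$-Lipschitz where $\langle u,x\rangle<\theta\|x\|$. For $x\ne0$, Hoeffding's inequality gives

$$\Pr(\langle u,x\rangle\ge\theta\|x\|)\le e^{-d\theta^2/2}=1/d.$$

Thus $\mathbb E_u\|\nabla\varphi_u^0(x)\|^2\le\theta^2+1/d=1/\Lambda$ for almost every $x$.

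Convolve all the $\varphi_u^0$ with one smooth probability density supported in a sufficiently small ball about zero. The resulting functions $\varphi_u$ are convex and 1-Lipschitz, and have Lipschitz gradients. By the local descriptions above and Jensen's inequality,

$$\nabla\varphi_u(0)=0,\qquad\nabla\varphi_u(\rho_tu)=u\quad(t\le T),\qquad\sup_x\mathbb E_u\|\nabla\varphi_u(x)\|^2\le1/\Lambda .\tag{11}$$

Let $\bar\varphi=\mathbb E_u\varphi_u$ and $\eta=d^{-1/2}$. For small $p>0$, put $J=\sqrt\Lambda\,(\sqrt{M/p}-\eta)>0$. A batch is a pair $(\chi,u)$, where $\chi$ is Bernoulli$(p)$ and independent of $u$. Define

$$\mathcal L_B(x)=\tfrac\beta2\|x\|^2-pJ\bar\varphi(x)+\chi\big(J\varphi_u(x)+\eta\langle u,x\rangle\big),\qquad\Theta_1=0 .$$

Then $\mathcal L_S=\frac\beta2\|x\|^2$. By (11), the variance is at most $p(J/\sqrt\Lambda+\eta)^2=M$ at every point. As $p\to0$, we have $pJ\to0$ and $pJ^2\to\Lambda M$. Since $\nabla\bar\varphi$ is Lipschitz and does not depend on $p$, all batch losses are convex for small $p$.

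Let $\mathcal A_s$ be the event that $B_s$ is the only one of the $2T$ batches with $\chi=1$. These events are disjoint, and each has probability $p(1-p)^{2T-1}$.

On $\mathcal A_s$, all gradients, perturbations, and moving averages before iteration $s$ vanish. At iteration $s$, we have $g_s=\eta u$ and $\|g_s\|_1=1$. Rule (2) gives $w_s=(1-\lambda(1-\lambda))g_s$. Both algorithms therefore choose $\epsilon_s=\rho_su$.

By (11), $\Theta_{s+1}=-\gamma\kappa Ju+\mathcal O(1)$, where the remainder is bounded uniformly as $p\to0$. Each later step satisfies $\Theta_{t+1}=(1-h)\Theta_t+\mathcal O(1)$. So, on $\mathcal A_s$,

$$\Theta_t=-\gamma\kappa J(1-h)^{t-s-1}u+\mathcal O(1)\qquad(s<t\le T).$$

Summing over $s<t$ gives

$$\liminf_{p\to0}\mathbb E\|\nabla\mathcal L_S(\Theta_t)\|^2\ge h^2\kappa^2\Lambda M\sum_{i=0}^{t-2}(1-h)^{2i}.$$

Now (10) proves (b).

**Part (c).** Put $R=2\ell\rho/\beta$, $\phi=\phi_R$, and $a=4\tau R$. The radius condition gives $a\le\min\{1,\sqrt M\}/27$. A batch is a uniform pair $(j,\sigma)\in\{1,\dots,k\}\times\{\pm1\}$. Define

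$$Q_B(x)=k(\ell+\sigma\beta)\phi(x_j),\qquad\mathcal L_B(x)=\sigma\big(ax_j+Q_B(x)\big),\qquad\Theta_1=0 .$$

Then $\mathcal L_S=\beta\sum_{j\le k}\phi(x_j)$ and $Q=\ell\sum_{j\le k}\phi(x_j)$. Assumptions 1 and 3 hold, with both (i) and (ii). If $\ell=\beta$, the losses with $\sigma=-1$ are linear, so all batch losses are convex.

The vector $g_B(x)$ is supported on coordinate $j$. That coordinate has sign $\sigma$ and magnitude in $[a/2,3a/2]$. Since $9a^2/4\le M$, Assumption 2 holds.

For BSAM+, we have $\|EMA_t\|_1\le3a/2$, and so

$$\|w_t-g_t\|\le3a\cdot\frac{3a}2\le\frac a6\le\frac{\|g_t\|}3 .$$

It follows that, for both algorithms,

$$\rho/2\le\sigma(\epsilon_t)_j\le\rho\qquad\text{when }B_t=(j,\sigma).\tag{12}$$

Fix $j\le k$ and let $z_t=(\Theta_t)_j$. Given the past, let $\epsilon^\sigma$ be the value of $(\epsilon_t)_j$ when $B_t=(j,\sigma)$. Then $\mathbb E_t(z_{t+1}-z_t)=-\gamma\nu_t$, where

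$$\nu_t=\beta\phi'(z_t)+\frac\kappa2\sum_{\sigma=\pm1}(\ell+\sigma\beta)\,\sigma\big[\phi'(z_t+\epsilon^\sigma)-\phi'(z_t)\big].$$

Each batch touches coordinate $j$ with probability $1/k$. Convexity of the square therefore gives $\mathbb E_t(z_{t+1}-z_t)^2\le\gamma^2M/k$.

Put $c=\kappa\ell\rho/(2\beta)$, so that $c\le R-\rho$. By (12), both summands in $\nu_t$ are nonnegative. If $|z_t|\le R-\rho$, then $\nu_t\ge\beta(z_t+c)$. If $z_t>R-\rho$, then $\nu_t\ge\beta c$. Thus, for every value of $z_t$,

$$\nu_t\,(z_t+c)_+\ge\frac{\beta c^2}4\,\mathbf 1\{z_t\ge-c/2\}.$$

The function $\Psi(z)=\frac12(z+c)_+^2$ is nonnegative and 1-smooth, with $\Psi(0)=c^2/2$. Summing its descent inequality yields

$$\frac{hc^2}4\sum_{t=1}^T\Pr(z_t\ge-c/2)\le\frac{c^2}2+\frac{T\gamma^2M}{2k}.$$

When $z_t<-c/2$, the $j$th partial derivative of $\mathcal L_S$ has magnitude at least $\beta c/2$. Hence

$$\frac1T\sum_{t=1}^T\mathbb E\big(\partial_j\mathcal L_S(\Theta_t)\big)^2\ge\frac{\beta^2c^2}4\Big(1-\frac2{hT}\Big)-\frac{hM}{2k}.$$

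Sum over $j\le k$ and use $k\beta^2c^2/4=\kappa^2\ell\tau\rho^2/16$. ∎

### F. Proof of Corollary 2

For the upper bound, use Theorem 1(a) with $\ell=3\beta$ and $\tau=3\beta d$. The radius condition gives $V\le4\Lambda_dM$. By Lemma 2, $\Lambda_d$ is at most a universal constant times $d/\ln d$ for $d\ge2$.

For the lower bound, let $W$ be the supremum in (7). Convex batch losses satisfy Assumption 4, and $hT\ge4$. Since $v_\kappa\ge1/2$, Theorem 3(a) and (b) give

$$W\ge\frac{3\Delta}{4\gamma T}+\frac{3hM}{16},\qquad W\ge\frac{3hM\kappa^2d}{8(2\ln d+1)} .$$

Theorem 3(c) with $\ell=\beta$ and $k=d$ gives

$$\frac{\kappa^2\beta^2d\rho^2}{32}\le W+\frac{hM}2\le\frac{11}3W .$$

Every term on the right of (7) is therefore at most a universal constant times $W$. ∎
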